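# Divide-and-conquer eigenvalue decomposition of HSS matrices: no norm growth, backward stability, and linear complexity at fixed accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SuperDC method of Ou and Xia diagonalizes a symmetric hierarchically semiseparable (HSS) matrix of order $n$ and HSS rank $r$. At fixed accuracy it takes $O(r^2n\log^2n)$ flops and $O(rn\log n)$ storage, and the norm growth in its dividing stage is bounded by $O(n)$. We improve all three bounds for real symmetric HSS matrices with orthonormal bases and a balanced tree. In the dividing stage, we keep the ranks of the updates and eliminate the growth relative to $\|A\|_2$. In the conquering stage, we replace secular equations by small orthogonal transformations. For $\|A\|_2\le1$, backward error $\epsilon$ is reached in $O(r^2n\log^5(1/\epsilon))$ flops with the usual cubic count for small dense problems. The orthogonal eigenmatrix is stored and applied at cost $O(rn\log^3(1/\epsilon))$. No eigenvalue gaps are assumed. In exact arithmetic, fast matrix multiplication lowers the cost to $O(r^{1.38}n\operatorname{polylog}(1/\epsilon))$. With conventional dense kernels in the standard floating point model, the whole method is backward stable, and its error constant is polynomial in $r$, $\log n$, and the word length.

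## 1. Introduction

We study the computation of all eigenvalues and eigenvectors of a real symmetric matrix $A$ in HSS form [16]. This format covers banded matrices and gives accurate approximations to many kernel matrices. The eigenvector matrix, or *eigenmatrix*, is generally dense, so a subquadratic method has to return it in factored form.

The divide-and-conquer method for tridiagonal matrices is due to Cuppen [4]. Gu and Eisenstat [8] stabilized it and proposed accelerating it with the fast multipole method (FMM). Sobczyk [13] analyzed that acceleration in exact arithmetic. For HSS matrices, Vogel, Xia, Cauley, and Balakrishnan [15] obtained nearly linear complexity, and Ou and Xia [12] developed their method into SuperDC. A spectral divide-and-conquer method for banded matrices is given in [14]; its cost estimate assumes that certain intermediate ranks stay bounded. Linear complexity was recently proved for banded matrices with a graded diagonal, whose eigenvectors are localized [9].

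To our knowledge, [12] has the best bounds for general symmetric HSS matrices. It leaves three limitations.

1. If the off-diagonal generators have norm at most $\beta$, the dividing stage produces generators bounded by $\|\tilde B_k\|_2\le n\beta/4$ and $\|\tilde D_k\|_2\le\|D_k\|_2+n\beta/2$ [12, Proposition 3.2]. We show below that polynomial growth does occur.
2. The decomposition costs $O(r^2n\log^2n)$, and the eigenmatrix costs $O(rn\log n)$ to store or apply. These counts treat the accuracy as fixed and assume a bounded number of iterations for each secular equation.
3. Several sources of instability are removed, but no error bound is proved for the complete algorithm.

Our main result addresses all three. Here $L\le\log_2(n/r)$ is the depth of the HSS tree.

**Theorem 1.1.** *Let $A$ be an HSS matrix as specified in Section 2, with $\|A\|_2\le1$. Let $0<\epsilon\le1/2$, $b=\log_2(1/\epsilon)$, and $\ell=\min(L,b)$. A deterministic algorithm computes a diagonal $\Lambda$ and an orthogonal $Q$, given as a product of small orthogonal factors, such that*
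$$\|A-Q\Lambda Q^T\|_2\le\epsilon. \tag{1.1}$$

*(a) The dividing stage costs $O(r^2n)$ flops and uses updates of the same ranks as SuperDC. Every subproblem has its spectrum in $[-2,1]$.*

*(b) If dense factorizations and eigendecompositions are counted at their usual cubic cost, the total is $O(r^2nb^4\ell)$ flops. Storing $Q$, or applying $Q$ or $Q^T$ to a vector, costs $O(rnb^2\ell)$.*

*(c) Fix $\omega\le3$ larger than the exponent of matrix multiplication, for example $\omega=2.38$. In the real RAM model, the total cost, including all iterations, is $O(r^{\omega-1}nb^{O(1)})$.*

*(d) In the floating point model of Section 5, with conventional dense kernels, there is an absolute constant $C$ with the following property. If the unit roundoff satisfies $\mathbf u\le\epsilon(2rLb)^{-C}$, then (1.1) holds for the computed $\Lambda$ and an exactly orthogonal $Q$. The stored factors give $Qx$ and $Q^Tx$ with error at most $\epsilon\|x\|_2$.*

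The theorem and the results leading to it compare with [12] as follows.

1. The growth $O(n\beta)$ becomes $L\beta$. This is optimal for the leaf blocks among all strategies with positive semidefinite updates. Relative to $\|A\|_2$, there need be no growth at all (Corollary 3.3).
2. At fixed accuracy, the cost becomes $O(r^2n)$ and the storage $O(rn)$, the size of the input. Part (c) also lowers the exponent of $r$.
3. Part (d) bounds the error of the entire computation. The dimension enters only through $\log n$.

The powers of $b$ in (b) are higher than those hidden in the FMM, so (b) alone does not improve on [12] when very high accuracy is required. For that regime, Corollary 4.4 keeps the rank-one solver and the cost model of [12]. It reduces their flop count by a factor $L^2/\ell\ge L$ at every accuracy.

Several ingredients are known. Section 3 starts from the HSS Cholesky factorization [16]. The bases in Section 4.1 are a block version of the multiwavelets in [1]. Recursive splitting of the spectrum is the principle behind [11, 14], and Krylov approximation of low-rank updates to the matrix sign function appears in [2]. Deflation of repeated poles goes back to [3], and deflation at a relaxed tolerance is used in [6, 12]. Carrying transformed bases up the tree extends the boundary-row device for tridiagonal eigenvalues [8, 17].

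Section 2 reviews SuperDC. Sections 3 and 4 give the new dividing and conquering stages, Section 5 treats rounding errors, and Section 6 concludes. We use the following notation.

- $\|\cdot\|$ is the 2-norm, and $\preceq$ is the positive semidefinite order.
- A scalar in a matrix expression stands for that multiple of the identity $\mathrm{Id}$.
- $\operatorname{colsize}(X)$ is the number of columns of $X$.
- Matrices on a subset of the indices are padded with zeros when needed.

## 2. Review of the superfast divide-and-conquer eigensolver

Let $\mathcal T$ be a perfect binary tree with its root at level $0$ and its leaves at level $L\ge1$. Each leaf holds between $r$ and $2r$ indices. Write $\mathcal T_p$ for the subtree rooted at $p$. For a node $p$ with children $i,j$,
$$D_p=\begin{pmatrix}D_i&U_iB_iU_j^T\\U_jB_i^TU_i^T&D_j\end{pmatrix},\qquad U_p=\begin{pmatrix}U_iR_i\\U_jR_j\end{pmatrix},$$
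and $A=D_{\rm root}$. Each $U_p$ has $r_p\le r$ orthonormal columns, and $r_{\rm root}=0$. The input consists of the $B$ and $R$ generators and the $D$ and $U$ generators at the leaves.

We write $U_p=V_pT_p$. At a nonleaf node, $V_p=\operatorname{diag}(U_i,U_j)$ and $T_p=\binom{R_i}{R_j}$. At a leaf, $V_p=\mathrm{Id}$ and $T_p=U_p$. Both factors have orthonormal columns.

### 2.1. Dividing stage

Starting from $\hat D_{\rm root}=A$, each subproblem is split as
$$\hat D_p=\operatorname{diag}(\hat D_i,\hat D_j)+Z_pZ_p^T,\qquad \operatorname{colsize}(Z_p)=\min(r_i,r_j). \tag{2.1}$$
Let $\tilde B_i$ be the current off-diagonal generator of $\hat D_p$. For $r_j\le r_i$, SuperDC takes
$$Z_p=\begin{pmatrix}\|\tilde B_i\|^{-1/2}U_i\tilde B_i\\ \|\tilde B_i\|^{1/2}U_j\end{pmatrix}. \tag{2.2}$$
This changes the $B$ and $D$ generators below $p$. The *updated generators* $\tilde B_k,\tilde D_k$ are those of the matrices $\hat D_p$. One could leave the diagonal blocks unchanged by using an indefinite update, but that doubles the rank.

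### 2.2. Conquering stage

Given eigenmatrices $Q_i,Q_j$ of the children, SuperDC forms $\operatorname{diag}(Q_i,Q_j)^TZ_p$ by traversing both subtrees. It then solves a diagonal plus rank-$r$ eigenproblem through $r$ secular equations. One factor $\log n$ in the cost comes from the traversal. The other comes from allowing $O(n)$ undeflated eigenvalues on every level.

## 3. Dividing strategy without norm growth

We first show that the growth under (2.2) is real.

**Proposition 3.1.** *For $n=2^L$ there is an HSS matrix with $r=1$, $\|A\|=\beta=1$, and zero diagonal for which (2.2) produces a leaf block of norm at least $\frac45n^{0.27}$.*

*Proof.* Use leaves of size one with $U_k=1$ and $D_k=0$. Let $B=1$ at the top split and $B=0$ elsewhere. Below level 1, take $R=c=\cos(\pi/8)$ for left children and $R=s=\sin(\pi/8)$ for right children.

The leftmost subproblem at level $l$ is $-\rho_lU_pU_p^T$, with $\rho_1=1$. Its off-diagonal generator is $-cs\rho_l$, so
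$$\rho_{l+1}=(c^2+cs)\rho_l=\tfrac{1+\sqrt2}2\rho_l.$$
The claim follows from $\log_2\frac{1+\sqrt2}2>0.27$. ∎

The choice (2.2) looks only at one off-diagonal block. We instead extract all the updates from a single factorization. Fix $\sigma$ with $A+\sigma\succeq0$ and make two passes over the tree.

**Bottom-up pass.** Set
$$K_p=D_p+\sigma\ \text{ at a leaf},\qquad K_p=\begin{pmatrix}S_i&B_i\\B_i^T&S_j\end{pmatrix}\ \text{ otherwise}.$$
Complete $T_p$ to an orthogonal matrix $(T_p^\perp,T_p)$. In this basis, eliminate the $T_p^\perp$ coordinates by Cholesky steps, recording a zero column for a zero pivot. This gives
$$K_p=F_pF_p^T+T_pS_pT_p^T, \tag{3.1}$$
where $S_p$ is the Schur complement, of order $r_p$.

**Top-down pass.** Node $p$ receives an $r_p\times r_p$ matrix $P_p$, which is empty at the root. The matrix $(F_p,T_pP_p)$ is square. At a leaf, call it $z_p$. At a nonleaf node with $r_i\le r_j$, reduce it by an orthogonal transformation of its columns to
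$$\begin{pmatrix}z'&0\\z''&P_j\end{pmatrix},\qquad z'\in\mathbb R^{r_i\times r_i},$$
and set $z_p=\binom{z'}{z''}$ and $P_i=0$. If $r_i>r_j$, exchange the roles of the children. In either case,
$$F_pF_p^T+T_pP_pP_p^TT_p^T=z_pz_p^T+\operatorname{diag}(P_iP_i^T,P_jP_j^T). \tag{3.2}$$

The updates are $Z_p=V_pz_p$. Only the small matrices $z_p$ are formed.

**Theorem 3.2.** *If $A+\sigma\succeq0$, both passes are well defined and cost $O(r^2n)$ flops. The matrices*
$$\hat D_p=-\sigma+\sum_{k\in\mathcal T_p}Z_kZ_k^T$$
*satisfy $\hat D_{\rm root}=A$ and (2.1). Moreover,*
$$\hat D_p=D_p-U_p(S_p-P_pP_p^T)U_p^T,\qquad -\sigma\preceq\hat D_p\preceq D_p. \tag{3.3}$$

*Proof.* We show by induction that
$$v^TK_pv=\min\{x^T(D_p+\sigma)x:\ V_p^Tx=v\}. \tag{3.4}$$
This is trivial at a leaf. If it holds at $p$, then $K_p\succeq0$, so (3.1) exists. Its Schur complement satisfies
$$y^TS_py=\min_{T_p^Tv=y}v^TK_pv=\min_{U_p^Tx=y}x^T(D_p+\sigma)x.$$
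At a parent with children $i,j$, the cross term $2(U_i^Tx_i)^TB_i(U_j^Tx_j)$ is fixed by the constraint in (3.4). Minimizing separately over $x_i$ and $x_j$ proves (3.4) for the parent.

Summing (3.1) and (3.2) over $\mathcal T_p$ gives, respectively,
$$D_p+\sigma=\sum_{k\in\mathcal T_p}V_kF_kF_k^TV_k^T+U_pS_pU_p^T,$$
$$\sum_{k\in\mathcal T_p}Z_kZ_k^T=\sum_{k\in\mathcal T_p}V_kF_kF_k^TV_k^T+U_pP_pP_p^TU_p^T.$$
These imply the identity in (3.3), and in particular $\hat D_{\rm root}=A$. Equation (2.1) and the lower bound in (3.3) follow from the definition of $\hat D_p$.

The difference $D_p-\hat D_p$ is a principal submatrix of the sum of $Z_kZ_k^T$ over the proper ancestors of $p$. This gives the upper bound. Finally, each of the $O(n/r)$ nodes costs $O(r^3)$. ∎

By (3.3), the subproblems keep the HSS bases of $A$. Let $A_0$ denote $A$ with its leaf diagonal blocks set to zero.

**Corollary 3.3.**

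*(i) If $\sigma\ge\|A\|$, all subproblems and all updated generators have norm at most $\sigma$.*

*(ii) Suppose $\|B_k\|\le\beta$ for all $k$. Compute the updates from $A_0$ with $\sigma=L\beta$, and use them for $A$. Then, throughout the dividing stage,*
$$\|\tilde B_k\|\le L\beta,\qquad\|\tilde D_k-D_k\|\le L\beta.$$

*(iii) Every splitting of $A$ into leaf blocks $\tilde D_k$ plus a positive semidefinite matrix has*
$$\max_k\|\tilde D_k-D_k\|\ge-\lambda_{\min}(A_0).$$
*The updates computed from $A_0$ with $\sigma=-\lambda_{\min}(A_0)$ attain equality. This value can be as large as $L\beta$.*

*Proof.* The norm of an updated generator is the norm of a submatrix of some $\hat D_p$, so (3.3) gives (i). Each level contributes to $A_0$ a matrix of norm at most $\beta$. Hence $\|A_0\|\le L\beta$, and (ii) follows from (i).

In (iii), any such splitting satisfies $\operatorname{diag}(\tilde D_k-D_k)\preceq A_0$, which gives the lower bound. For our splitting, (3.3) gives $-\sigma\preceq\tilde D_k-D_k\preceq0$. For the last assertion, take equal leaves, let every $U_k$ be a normalized vector of ones, and let $B_k=-\beta$. The vector of ones is then an eigenvector of $A_0$ with eigenvalue $-L\beta$. ∎

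## 4. Orthogonal conquering stage

We first solve one diagonal plus low-rank problem and then assemble the overall decomposition.

Fix an integer $d\ge5$ and divide $I_0=[-1,1)$ into half-open *cells* of width $h=2^{1-d}$. Consider
$$H=\Sigma+ZZ^T,\qquad Z\in\mathbb R^{m\times r},\quad\|Z\|\le1. \tag{4.1}$$
Here $\Sigma$ is diagonal, its entries (the *poles*) are midpoints of cells, and each cell contains at most $2r$ poles, counted with multiplicity. Put
$$q=5d,\qquad s=rq,\qquad\kappa=4ds=20rd^2.$$
A *layer* is an orthogonal matrix that is block diagonal after a symmetric permutation.

**Theorem 4.1.** *For (4.1), one can compute an orthogonal $\hat Q$ and a diagonal $\Theta$ with $\|\hat Q^TH\hat Q-\Theta\|\le h$. The cost is $O(m\kappa^2)$ flops, with the cubic count for dense problems. The matrix $\hat Q$ is a product of at most $3d$ layers with blocks of order $O(\kappa)$. It costs $O(m\kappa)$ to store or apply.*

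If $m\le\kappa$, a dense solver suffices, so assume $m>\kappa$.

The motivation is as follows. Consider an eigenvector whose eigenvalue $\lambda$ is far from an interval $J$. On the poles in $J$, it has the form $(\Sigma-\lambda)^{-1}Zv$, which is close to a small Krylov space. The complement of that space therefore need not be examined until the splitting of the spectrum approaches $J$.

### 4.1. Orthogonal compression of the poles

A *dyadic interval* is obtained from $I_0$ by at most $d$ bisections. For such an interval $J=[c_J-a_J,c_J+a_J)$, let $m_J$ be its number of poles. Let $Z_J$ be $Z$ with the rows of all other poles set to zero. Define
$$\Sigma_J=(\Sigma-c_J)/a_J,\qquad\Phi_J=(Z_J,\Sigma_JZ_J,\dots,\Sigma_J^{q-1}Z_J).$$
On the coordinates of $J$, the matrix $\Sigma_J$ has norm at most one. Call $J$ *heavy* if $m_J>s$. A cell is never heavy.

We construct an orthonormal basis $(W_J,N_J)$ of the coordinates of $J$ such that $\operatorname{range}\Phi_J\subset\operatorname{range}W_J$. If $J$ is not heavy, $W_J$ consists of the coordinate vectors and $N_J$ is empty.

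Suppose $J$ is heavy, with halves $J',J''$. Then $\tilde W=(W_{J'},W_{J''})$ has between $s$ and $2s$ columns. On each half,
$$\Sigma_J=(\Sigma_{J'}-1)/2\quad\text{or}\quad\Sigma_J=(\Sigma_{J''}+1)/2. \tag{4.2}$$
Hence $\operatorname{range}\Phi_J\subset\operatorname{range}\tilde W$. The binomial formula gives $\tilde W^T\Phi_J$ from $W_{J'}^T\Phi_{J'}$ and $W_{J''}^T\Phi_{J''}$. Let $G_J$ be the square orthogonal factor in a QR factorization of $\tilde W^T\Phi_J$, and set
$$(W_J,C_J)=\tilde WG_J,\qquad\operatorname{colsize}(W_J)=s,\qquad N_J=(C_J,N_{J'},N_{J''}).$$
No rank decision is made, and the bases remain implicit. We store $G_J$, $W_J^T\Phi_J$, and
$$(W_J,C_J)^T\Sigma(W_J,C_J)=G_J^T\operatorname{diag}(W_{J'}^T\Sigma W_{J'},\,W_{J''}^T\Sigma W_{J''})G_J.$$

The analysis will use only the inequalities
$$\|Z^T\Sigma_J^\mu N_J\|\le\delta,\qquad0\le\mu<q, \tag{4.3}$$
for a tolerance $\delta$ fixed in Section 4.3. In exact arithmetic the left side is zero.

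### 4.2. Splitting of the spectrum

We use a second tree, whose nodes are intervals $I$ made of cells, with root $I_0$. An interval with $m_I\le\kappa$ poles is *terminal*. Any other interval is cut at a cell boundary into $I_1$ and $I_2$, each with between $m_I/3$ and $2m_I/3$ poles. This is possible because a cell holds at most $2r$ poles. The tree has $O(m/\kappa)$ nodes. Since $m\le2r2^d$, its depth is at most $2d$.

Each $I$ has a partition $\mathcal F(I)$ into dyadic intervals.

- For the root, $\mathcal F(I_0)=\{I_0\}$.
- For terminal $I$, it consists of the cells of $I$.
- Otherwise, it consists of the two end cells of $I$ and the maximal dyadic intervals $J$ with $[c_J-3a_J,c_J+3a_J)\subset I$.

In the last case, a maximal $J$ has distance in $[|J|,3|J|)$ from an endpoint of $I$. There are thus at most four of each length, and $|\mathcal F(I)|\le4d$. In all cases,
$$w_I:=\sum_{J\in\mathcal F(I)}\operatorname{colsize}(W_J)\le\kappa.$$
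Also, $\mathcal F(I_1)\cup\mathcal F(I_2)$ refines $\mathcal F(I)$.

Let $N^I$ collect the $N_J$ with $J\in\mathcal F(I)$. It has $m_I-w_I$ columns, and is empty for terminal $I$. Each $I$ receives a matrix $X_I$ such that $(X_I,N^I)$ has orthonormal columns. Denote their span by $\mathcal E_I$. We start from $X_{I_0}=W_{I_0}$, so that $\mathcal E_{I_0}=\mathbb R^m$.

A nonterminal interval $I$ is processed in three steps.

1. Form the *core* $X$ by appending to $X_I$ every $C_J$ that occurs in $N^I$ but not in $(N^{I_1},N^{I_2})$.
2. Diagonalize $X^THX$ by an orthogonal $\Omega_I$ and put $Y_I=X\Omega_I$. The diagonal matrix $\Theta_I$ of Ritz values is to satisfy
$$\|Y_I^THY_I-\Theta_I\|\le\delta. \tag{4.4}$$
3. The columns of $Y_I$ with Ritz values in $I_1$ form $X_{I_1}$, and those with Ritz values in $I_2$ form $X_{I_2}$. The remaining columns form $X_I^{\rm out}$.

This gives the orthogonal decomposition
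$$\mathcal E_I=\mathcal E_{I_1}\oplus\mathcal E_{I_2}\oplus\operatorname{range}X_I^{\rm out}.$$
The columns of $\hat Q$ are those of all the $X_I^{\rm out}$ and all the terminal $X_I$. Their Ritz values form $\Theta$.

Only small matrices are needed. We maintain $X^THX$ and the overlaps $W_J^TX$ for the heavy members $J$ of the current partition. At the root, they are available from Section 4.1.

In step 1, larger intervals are treated first. When $C_J$ is appended, $X$ is orthogonal to $N_J$ and $Z^TC_J=0$. Therefore
$$\begin{gathered}X^THC_J=(W_J^TX)^T(W_J^T\Sigma C_J),\qquad C_J^THC_J=C_J^T\Sigma C_J,\\ (W_{J'},W_{J''})^T(X,C_J)=G_J\operatorname{diag}(W_J^TX,\mathrm{Id}).\end{gathered} \tag{4.5}$$
The other overlaps acquire zero columns.

After step 2, the overlaps are multiplied by $\Omega_I$, and the stored core matrix is replaced by $\Theta_I$. The errors of these replacements add along a path. Solving each dense problem to accuracy $\delta/(2d)$ therefore ensures (4.4).

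### 4.3. Accuracy and cost of the splitting

Set
$$\gamma=\frac h{24d^2},\qquad\eta=\frac{3\gamma^2}h,\qquad\delta=\frac{\eta}{6q}.$$
Since $288d^4\le2^{4d}$ for $d\ge5$, we have
$$2^{-q}\le\eta/3,\qquad 2q\delta=\eta/3,\qquad8d^2\eta=\gamma.$$

Processing all intervals of depth less than $j$ produces an orthogonal decomposition of $\mathbb R^m$. Let $H^{(j)}$ be the block diagonal part of $H$ with respect to it.

The next lemma is the key step. Errors from earlier splittings enter a new splitting only quadratically, so they are not amplified along the tree.

**Lemma 4.2.** *Let $j\le2d$. Suppose (4.3) holds for all heavy intervals, and (4.4) holds at all depths less than $j$. Then*
$$\|H-H^{(j)}\|\le4jd\eta\le\gamma.$$

*Proof.* We have $H^{(0)}=H$. Assume the bound for some $j<2d$, and assume (4.4) at depth $j$. If $I'$ has depth at most $j$, then $\mathcal E_{I'}$ is invariant under $H^{(j)}$. Hence, for $X,X'$ with orthonormal columns,
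$$\|X^THX'\|\le\gamma\quad\text{if }\operatorname{range}X\perp\mathcal E_{I'}\text{ and }\operatorname{range}X'\subset\mathcal E_{I'}. \tag{4.6}$$

Fix a nonterminal $I$ at depth $j$, either child $I_1$, and a heavy $J\in\mathcal F(I_1)$. Write $c=c_J$, $a=a_J$, and $Y=Y_I$. Then $h\le a\le1/4$, and every point outside $I_1$ is at distance at least $3a$ from $c$. Let $Y'$ consist of the columns of $Y$ whose Ritz values are outside $I_1$. We claim that
$$\|Y'^THN_J\|\le\eta. \tag{4.7}$$

*Step 1: an auxiliary sequence.* Define
$$\Gamma_0=N_J,\qquad\Gamma_{\mu+1}=W_JW_J^T\Sigma_J\Gamma_\mu=\Sigma_J\Gamma_\mu-N_JN_J^T\Sigma_J\Gamma_\mu.$$
Then $\|\Gamma_\mu\|\le1$. By (4.3) and induction on $\mu$,
$$\|Z^T\Sigma_J^{\mu'}\Gamma_\mu\|\le(\mu+1)\delta\qquad(\mu+\mu'<q).$$
Now $(H-c)\Gamma_\mu=a\Sigma_J\Gamma_\mu+ZZ^T\Gamma_\mu$. Thus, for any $X$ with orthonormal columns orthogonal to $N_J$,
$$\|X^T(H-c)\Gamma_\mu-aX^T\Gamma_{\mu+1}\|\le q\delta,\qquad0\le\mu<q. \tag{4.8}$$

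*Step 2: Ritz vectors separated earlier.* For $i<j$, let $\Xi_i$ contain the Ritz vectors at the depth-$i$ ancestor of $I$ that were not passed toward $I$. Their Ritz values lie outside $I$. Put $\Xi=(\Xi_0,\dots,\Xi_{j-1})$.

By (4.6), $\|\Xi^THY\|\le\gamma$. Also by (4.6), each block row of the strictly upper block triangle of $\Xi^TH\Xi$ has norm at most $\gamma$. So $\Xi^TH\Xi$ differs from the diagonal matrix of these Ritz values by at most $\delta+2\sqrt{2d}\,\gamma\le a$. All singular values of $\Xi^TH\Xi-c$ are therefore at least $2a$.

The orthogonal complement of $(\Xi,Y)$ is spanned by $N_J$ and by matrices $N_{J^*}$ with $J^*$ disjoint from $J$. For $\mu\ge1$, the columns of $\Gamma_\mu$ lie in $\operatorname{range}W_J$, and hence
$$\Gamma_\mu=\Xi\Xi^T\Gamma_\mu+YY^T\Gamma_\mu. \tag{4.9}$$
Let $x_\mu=\|\Xi^T\Gamma_\mu\|$. Substituting (4.9) into (4.8) with $X=\Xi$ gives
$$2ax_\mu\le ax_{\mu+1}+q\delta+\gamma\le ax_{\mu+1}+2\gamma,\qquad1\le\mu<q.$$
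Since $x_q\le1$, we obtain $x_\mu\le2^{\mu-q}+2\gamma/a$.

*Step 3: the new Ritz vectors.* Let $y_\mu=\|Y'^T\Gamma_\mu\|$. Substitute (4.9) into (4.8) with $X=Y'$, and use (4.4). This gives
$$3ay_\mu\le ay_{\mu+1}+(q+1)\delta+\gamma x_\mu,\qquad1\le\mu<q.$$
With $y_q\le1$, it follows that
$$\begin{aligned}ay_1&\le3^{1-q}a+\sum_{\mu=1}^{q-1}3^{-\mu}\Big((q+1)\delta+\gamma2^{\mu-q}+\frac{2\gamma^2}a\Big)\\&\le3^{1-q}a+q\delta+2\gamma2^{-q}+\frac{\gamma^2}a\ \le\ 2^{-q}+q\delta+\frac{\gamma^2}h.\end{aligned}$$
Finally, (4.8) with $\mu=0$ yields $\|Y'^THN_J\|\le ay_1+q\delta\le\eta$. This proves (4.7).

*Step 4: the discarded blocks.* On $\mathcal E_I$, write $H^{(j)}-H^{(j+1)}$ in the basis $(Y,N^{I_1},N^{I_2})$.

- The block on $Y$ has norm at most $2\delta$, by (4.4).
- The coupling of $N^{I_1}$ with $N^{I_2}$ is $(N^{I_1})^TZZ^TN^{I_2}$. It has norm at most $\delta$, by (4.3) for $I_0$.
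- The coupling of $Y$ with $(N^{I_1},N^{I_2})$ has at most $8d$ block columns, each bounded by (4.7).

The total norm is at most $2\delta+\sqrt{8d}\,\eta\le4d\eta$. The spaces $\mathcal E_I$ at depth $j$ are mutually orthogonal, so the same bound holds for $H^{(j)}-H^{(j+1)}$. ∎

It remains to check that the cores stay small.

**Lemma 4.3.** *Under the assumptions of Lemma 4.2, every $I$ of depth at most $j$ satisfies $\operatorname{colsize}(X_I)\le w_I+r$. If $I$ is nonterminal, its core has at most $2\kappa+r$ columns.*

*Proof.* The first bound is clear at the root. If it fails elsewhere, some unit vector $x\in\operatorname{range}X_I$ is orthogonal to $Z$ and to every $W_J$ with $J\in\mathcal F(I)$. Since also $x\perp N^I$, this vector vanishes on the poles in $I$.

Let $c$ be the midpoint of $I$. The poles are cell midpoints, so $(H-c)x=(\Sigma-c)x$ has norm at least $(|I|+h)/2$. This vector is orthogonal to $N^I$. Its component in $\operatorname{range}X_I$ has norm at most $|I|/2+\delta$, by (4.4) at the parent. Its component orthogonal to $\mathcal E_I$ has norm at most $\gamma$. Since $\gamma+\delta<h/2$, we have a contradiction.

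The core has $\operatorname{colsize}(X_I)+w_{I_1}+w_{I_2}-w_I\le2\kappa+r$ columns. ∎

*Proof of Theorem 4.1.* Lemma 4.2 and (4.4) give $\|\hat Q^TH\hat Q-\Theta\|\le\gamma+\delta\le h$.

There are at most $dm/s$ heavy intervals. Each costs $O(s^3)$ in Section 4.1 and enters (4.5) once, at cost $O(s^2\kappa)$. Each of the $O(m/\kappa)$ splittings costs a further $O(\kappa^3)$, by Lemma 4.3. The initial matrices $\Phi_J$ and the sorting of poles into cells cost $O(ms)$. The total is $O(m\kappa^2)$.

The $G_J$ form at most $d$ layers and the $\Omega_I$ at most $2d$. Together they have $O(dms+m\kappa)=O(m\kappa)$ entries. ∎

### 4.4. Overall eigendecomposition and structure of the eigenmatrix

Put $M=(A+2)/4$, so that $\frac14\preceq M\preceq\frac34$. Apply Theorem 3.2 to $M$ with zero shift, and call the subproblems $M_p$. They satisfy $0\preceq M_p\preceq\frac34$. The corresponding subproblems $4M_p-2$ of $A$ have spectra in $[-2,1]$, which proves Theorem 1.1(a).

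For nodes at height $t$ above the leaves, use
$$d_t=\big\lceil\log_2\big(128(t+1)^2/\epsilon\big)\big\rceil,\qquad h_t=2^{1-d_t}\le\frac{\epsilon}{64(t+1)^2}.$$
Each node $p$ at height $t$ produces an orthogonal $Q_p$ and a diagonal $\Lambda_p$ with $\|Q_p^TM_pQ_p-\Lambda_p\|\le e_t$, where $e_t$ is bounded below. A nonroot node also produces a set of *active* indices with two properties.

- The inactive rows of $Q_p^TU_p$ are zero. The active rows are stored as $\hat U_p$.
- The active entries of $\Lambda_p$ are midpoints of cells of width $h_{t+1}$, with at most $r$ in each cell.

**Merging.** At a leaf, diagonalize $M_p$ to accuracy $h_0$, transform $U_p$, and make all indices active.

At any other node, let $\Sigma$ contain the active entries of $\Lambda_i$ and $\Lambda_j$, and put
$$Z=\operatorname{diag}(\hat U_i,\hat U_j)z_p,$$
padded to $r$ columns. In the basis $\operatorname{diag}(Q_i,Q_j)$, the matrix $M_p$ is within $e_{t-1}$ of the direct sum of the inactive entries and $\Sigma+ZZ^T$. Apply Theorem 4.1 with $d=d_t$. Then apply $\hat Q^T$ to $\operatorname{diag}(\hat U_i,\hat U_j)T_p$ to obtain the active rows of the transformed $U_p$. No subtree is revisited.

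**Deflation.** Unless $p$ is the root, round each active eigenvalue to the midpoint of its cell of width $h_{t+1}$. If a cell contains more than $r$ of them, apply a QR factorization to their rows of the transformed $U_p$. At most $r$ rows remain nonzero, and the others become inactive. This orthogonal transformation commutes with the rounded $\Lambda_p$.

These QR factorizations have at most $9r$ rows. Indeed, by Weyl's inequality, the eigenvalues in one cell correspond to eigenvalues of $\Sigma+ZZ^T$ in an interval of length $3h_t$. Such an interval contains at most $8r$ poles. A positive semidefinite update of rank $r$ changes this count by at most $r$.

*Proof of Theorem 1.1(b) and (c).* With $e_{-1}=0$, we can take $e_t=e_{t-1}+h_t+h_{t+1}/2$. Thus
$$e_t\le\tfrac32\sum_{t'\ge0}h_{t'}<\epsilon/16.$$
In particular, all poles lie in $(-1,1)$. Also $\|Z\|=\|Z_p\|<1$, so every call satisfies (4.1). Now (1.1) holds with $Q=Q_{\rm root}$ and $\Lambda=4\Lambda_{\rm root}-2$.

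There are at most $n/(r2^t)$ nodes at height $t$. Each has at most $2r\min(2^t,2^{d_t})$ active indices. Their total number is therefore at most
$$n_t=2n\min(1,2^{d_t-t}).$$
For $t\le2b+30$, we have $d_t=O(b)$. For larger $t$, we have $d_t\le3t/4$. Hence, for each fixed $c\ge0$,
$$\sum_{t=0}^Ln_td_t^c=O(nb^c\ell)+O\Big(n\sum_{t\ge1}t^c2^{-t/4}\Big)=O(nb^c\ell). \tag{4.10}$$
Height $t$ costs $O(r^2n_td_t^4)$ flops. It contributes at most $3d_t+1$ layers to $Q$, with $O(rn_td_t^2)$ stored entries. This proves (b).

For (c), we use two known results on dense matrices of order $N$.

- Products, QR factorizations, and positive definite Cholesky factorizations cost $O(N^\omega)$ [5].
- For symmetric $K$ with $\|K\|\le1$, a deterministic real RAM algorithm finds $V$ and a diagonal $\Theta$ with $\|K-V\Theta V^T\|\le\delta$ and $\|V^TV-1\|\le\delta$. It uses $O(N^\omega+N^2\operatorname{polylog}(N/\delta))$ operations [13]. The additional factor $\log N$ in [13] is absorbed by our choice of $\omega$.

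Orthogonalizing $V$ by QR changes it by $O(N\delta)$, which is absorbed by decreasing $\delta$. The matrices $K_p$ for $M$ are positive definite by (3.4), so the dividing stage costs $O(r^{\omega-1}n)$.

At height $t$, the work consists of $O(n_t/r)$ dense operations of order $O(rd_t^2)$, at accuracy $2^{-O(d_t)}$, together with the initial work $O(rn_td_t)$. It costs $O(r^{\omega-1}n_td_t^{O(1)})$, and (4.10) proves (c). ∎

The savings from merging and deflation do not depend on the particular solver in Theorem 4.1.

**Corollary 4.4.** *Assume, as in the cost model of [12], that a rank-one update problem of order $m$ is solved to the required accuracy in $\phi m$ flops. Assume also that its eigenmatrix takes $O(m)$ storage and $\phi m$ flops to apply. With this solver in the merging step, the flop count, storage, and cost of applying $Q$ are*
$$O(\phi r^2n\ell),\qquad O(rn\ell),\qquad O(\phi rn\ell).$$

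*Proof.* A merge has $r$ rank-one steps, each applied to at most $2r$ columns. Use (4.10) with $c=0$. ∎

The corresponding counts for SuperDC are $O(\phi r^2nL^2)$, $O(rnL)$, and $O(\phi rnL)$. The corollary is an operation count only. The next section concerns the orthogonal solver.

## 5. Rounding error analysis

We use the standard model of binary floating point arithmetic, without underflow or overflow. The input generators are correctly rounded values of exact generators as in Section 2.

The dense kernels are conventional multiplication, Cholesky factorization, Householder QR, and a backward stable symmetric eigensolver. We use their standard error bounds [7, 10]:

- A computed orthogonal factor is within $\nu$ of an exactly orthogonal matrix.
- With that exact matrix, the factorization has relative backward error at most $\nu$. For QR, this holds column by column.
- Products have normwise relative error at most $\nu$ in terms of the norms of the factors. Cholesky steps on a well-conditioned positive definite matrix run to completion with relative backward error at most $\nu$.

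Here $\nu$ is $\mathbf u$ times a fixed polynomial in the order. Put $d=d_L$ and $\kappa=20rd^2$. All orders will be $O(\kappa)$, so we take $\nu=\kappa^{O(1)}\mathbf u$.

The implicit bases $W_J,N_J,X_I,Y_I,Q_p$ are now *defined* by the exactly orthogonal factors. They retain all their orthogonality relations, and only the stored small matrices are inexact.

*Proof of Theorem 1.1(d).* We have $d=O(b+\log L)$ and $h_L\ge\epsilon/(128(L+1)^2)$. Therefore, if $C$ is large enough, any fixed polynomial in $r,d,L$ times $\nu$ is smaller than all the tolerances used in Section 4. It suffices to bound the rounding errors by quantities of this form. The cell midpoints are exactly representable.

*Dividing stage.* The computed $F_p,S_p$ satisfy (3.1) with $K_p+\Delta_p$ in place of $K_p$, where $\|\Delta_p\|=O(\nu)$. The matrix $S_p$ is the exact Schur complement of $K_p+\Delta_p$.

The proof of (3.4) then applies with the diagonal block of $M$ perturbed by $\sum V_k\Delta_kV_k^T$, summed over the proper descendants of $p$. Nodes on one level have disjoint supports, so this perturbation has norm $O(L\nu)$. Inductively, every $K_p$ has spectrum in $[1/8,1]$, and no Cholesky step fails.

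During the top-down pass, $M$ is represented as a sum of positive semidefinite terms. Their factors have norm at most one while the accumulated error is below $1/4$. By (3.2), each level changes the sum by $O(\nu)$. Thus
$$\Big\|M-\sum_pZ_pZ_p^T\Big\|=O(L\nu).$$
We use this sum in place of $M$ from now on.

*Verification of (4.3).* Let $\Psi_{J,\mu}$ be the stored value of $W_J^T\Sigma_J^\mu Z_J$. We claim that
$$\|\Sigma_J^\mu Z_J-W_J\Psi_{J,\mu}\|_F\le\zeta_J\|Z_J\|_F,\qquad\zeta_J=O(d\nu).$$
For intervals that are not heavy, direct evaluation gives $\zeta_J=O(\nu)$. The binomial coefficients arising from (4.2) have absolute sum one, and $\|Z_J\|_F^2=\|Z_{J'}\|_F^2+\|Z_{J''}\|_F^2$. Together with the columnwise QR bound, this gives
$$\zeta_J\le\max(\zeta_{J'},\zeta_{J''})+O(\nu),$$
which proves the claim. Since $N_J^TW_J=0$, the left side of (4.3) is $O(\sqrt r\,d\nu)$.

*Verification of (4.4).* The stored compressions of $\Sigma$ arise from at most $d$ rounds of direct sums, orthogonal similarities, and extraction of submatrices. None of these operations amplifies an existing error, so their errors are $O(d\nu)$. The same bound holds for each overlap, which passes through at most $d$ updates (4.5) and $2d$ multiplications by an $\Omega_I$.

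The initial core matrix has error $O(\sqrt r\,d\nu)$. Appending one nonempty $C_J$ adds $O(\sqrt r\,d\nu)$ to this error, including the omitted terms that contain $Z^TC_J$. The new entries do not depend on the stored core matrix, so these errors only add. A dense eigendecomposition adds $O(\nu)$.

We now argue by induction on the depth. Given (4.4) at smaller depths, Lemma 4.3 bounds every core on the current path by $3\kappa$ columns. Hence at most $6d\kappa$ nonempty blocks have been appended along that path. The left side of (4.4) is $O(\sqrt r\,d^2\kappa\nu)\le\delta$. This completes the induction, and the error bound of Theorem 4.1 holds for the computed output.

*Merging and deflation.* Let $f_t$ bound the difference between $Q_p^TU_p$ and the stored $\hat U_p$, padded with zero rows. We have $\|T_p\|\le1$, and a node applies $O(d)$ layers. Therefore
$$f_t\le f_{t-1}+O(\sqrt r\,d\nu),\qquad f_L=O(L\sqrt r\,d\nu).$$
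The matrix $Z$ used in a merge has error $f_{t-1}+O(\nu)$. This adds $O(f_{t-1}+\nu)$ to $e_t$. Consequently
$$e_L\le\epsilon/16+O(L^2\sqrt r\,d\nu)\le\epsilon/8,$$
and the hypotheses (4.1) remain valid at every node. Including the dividing error and undoing the shift and scaling gives (1.1).

Finally, $Q$ consists of $O(Ld)$ layers. Applying one computed layer to a vector adds a relative error $O(\nu)$. The total error is $O(Ld\nu)\|x\|\le\epsilon\|x\|$. ∎

## 6. Conclusions

Taking the low-rank updates from one HSS Cholesky factorization removes the norm growth of the dividing stage without increasing their ranks. Carrying the transformed bases up the tree and deflating them on a grid makes the cost linear in $n$ at fixed accuracy. Orthogonal splitting of the spectrum then gives a backward error bound for the complete method, with no assumption on eigenvalue gaps.

The results are theoretical, and we report no experiments. The block size $20rd^2$ is large, so the orthogonal solver is not expected to be competitive as it stands. The dividing strategy and the scheme of Corollary 4.4 involve no such blocks and can be combined with the existing SuperDC solver. It remains open whether the bound in Theorem 1.1(d) can be obtained at the cost of Corollary 4.4.
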